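\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}

\title{A Short Proof of the Constant-Gap Sum Capacity of the Symmetric Gaussian Interfering Multiple Access Channel up to an Outage Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritschek and Wunder approximated the sum capacity of the Gaussian interfering multiple access channel (G-IMAC) with two cells, two users per cell and symmetric coarse gains. Their formula is accurate to within a constant gap for all fine gains outside an outage set of measure at most $\delta$. The proof uses a deterministic model, separate schemes for five interference regimes, and a finite-SNR form of Groshev's theorem. We prove the same theorem without these tools. One input distribution with one parameter serves all regimes, and its rate is bounded by averaging the squared $L^2$ norm of the output density over the fine gains. One genie-aided inequality gives the matching converse. The gaps are explicit: $2\log(176/\delta)$ bits below the formula and $\log 17$ bits above it. The argument also covers unequal cells, provided that the two users of each cell have the same coarse cross gain.
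\end{abstract}

\section{Introduction}
The uplinks of two neighbouring cells form a pair of multiple access channels which disturb each other. Exact capacity results for such networks are known only in special regimes, see for example \cite{Chaaban}. Since the work of Etkin, Tse and Wang \cite{ETW} on the two-user interference channel, a common goal has therefore been an approximation whose error does not grow with the link strengths. With several users per cell, this calls for interference alignment \cite{SuhTse}. If the gains are constant and the nodes have one antenna, signals can be aligned by placing them on a common grid \cite{Motahari}. The resulting rates are sensitive to the precise values of the gains. Niesen and Maddah-Ali \cite{NMA} dealt with this, for the X-channel, by excluding an \emph{outage set} of gains of small measure. Ordentlich, Erez and Nazer \cite{OEN} obtained a result of the same kind for the symmetric $K$-user interference channel.

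Fritschek and Wunder \cite[Theorem~7]{FW} gave such an approximation for the symmetric Gaussian interfering multiple access channel (G-IMAC), for every interference strength. They first solve a lower triangular deterministic model, regime by regime. They then transfer the schemes with the minimum-distance estimates of \cite{NMA}, and the upper bounds with the method of Bresler and Tse \cite{BT}. We know of no other proof. This raises the question of whether the theorem can be read off directly from the Gaussian channel.

\subsection{Contributions}
We prove \cite[Theorem~7]{FW} at full strength, with explicit constants and without distinguishing regimes. Apart from elementary inequalities, we use only the coding theorem for the multiple access channel. The proof rests on two observations. First, the five bounds of \cite{FW} combine into the maximum of one piecewise linear function, and this function appears by itself in both halves of the proof. Second, the difference of two random constellation points, multiplied by a random fine gain, has a small atom at zero and a \emph{bounded density} elsewhere. This fact replaces the Diophantine analysis. As a by-product, we can drop the symmetry between the cells, while keeping equal coarse cross gains within each cell.

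Several ingredients come from earlier work. The aligning modulation is that of \cite{FW,NMA}, and the power of the private signal is chosen as in \cite{ETW}. Dytso, Tuninetti and Devroye \cite{DTD} combined discrete-plus-Gaussian inputs with treating interference as noise. They also state the Jensen bound on the output entropy which we use \cite[eq.~(15b)]{DTD}, but base their gap results on minimum distances. Averaging an $L^2$ norm over a family of linear maps is the idea behind Kaufman's proof \cite{Kaufman} of Marstrand's projection theorem \cite{Marstrand}. Fractal geometry was applied to degrees of freedom by Wu, Shamai and Verd\'u \cite{WSV}, and Davoodi and Jafar \cite{DJ} average collisions of codewords over random gains to prove converses. Our genie follows \cite{ETW,TT}, and the step \eqref{eq:side} is the Gaussian form of a step in the deterministic converse of \cite{FW}.

\subsection{Organization}
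Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the results. The whole proof of the main theorem is in Section~\ref{sec:analysis}. Section~\ref{sec:asym} treats unequal cells, and Section~\ref{sec:diff} compares the argument with the original one.

\section{System Model}\label{sec:model}
\subsection{Notation}
Logarithms are to base two, $(a)^+:=\max(a,0)$, $\ent(\cdot)$ is differential entropy and $\mu$ is Lebesgue measure. Bold letters denote blocks of $N$ channel uses. The index $k\in\{1,2\}$ denotes a cell, $l:=3-k$ is always the other cell, and $r\in\{1,2\}$ is a user. As in \cite{FW}, superscripts name the receiver, and the subscript in $n_i$ stands for interference.

\subsection{The Gaussian Interfering Multiple Access Channel}
In the symmetric G-IMAC, receiver $k$ observes the real signal
\begin{equation}\label{eq:channel}
y^k=2^{n_1}h_{k1}^k x_{k1}+2^{n_2}h_{k2}^k x_{k2}
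+2^{n_i}\bigl(h_{l1}^k x_{l1}+h_{l2}^k x_{l2}\bigr)+z^k ,
\end{equation}
where $z^k\sim\mathcal N(0,1)$ is independent of the inputs and over time. The coarse gains are given by $n_1\ge n_2\ge0$ and $n_i\geq 0$, which need not be integers. The eight fine gains form a point $h\in(1,2]^{2\times4}$, and no symmetry is imposed on them. All gains are constant and known to all nodes.

Transmitter $kr$ sends a message to receiver $k$ under a unit average power constraint. The four messages are independent and uniform. We write $R_k$ for the total rate of cell $k$, and $C_{\text{G-IMAC}}$ for the supremum of the achievable values of $R_1+R_2$.

\section{Main Result}\label{sec:main}
\subsection{Constant-Gap Sum Capacity for the Symmetric G-IMAC}
We abbreviate
\[
p:=(n_1-n_i)^+,\qquad m:=\max(n_1,n_i)=p+n_i .
\]
The following is \cite[Theorem~7]{FW} with the constants $c_2=176$ and $c_3=\log17$.

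\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$, $n_1\ge n_2\ge0$ and $n_i\ge0$. Put $D:=\min\{D_1,\dots,D_5\}$, where
\begin{align*}
D_1&:=2\max(p,n_i)+\min(p,n_i), & D_2&:=\tfrac23(2m+p), & D_3&:=2n_1,\\
D_4&:=2\max(n_2,p,n_i), & D_5&:=m+\max(n_2,p).
\end{align*}
There is a set $B\subset(1,2]^{2\times4}$ with $\mu(B)\le\delta$ such that, for all $h\in(1,2]^{2\times4}\setminus B$,
\[
D-2\log(176/\delta)\le C_{\text{G-IMAC}}\le D+\log17 .
\]
The upper bound also holds for $h\in B$.
\end{theorem}

The proof is organized around one function. Each receiver sees three components: its first user, its second user and the interference. Their levels are $(\nu_1,\nu_2,\nu_3):=(n_1,n_2,n_i)$. For $J\subseteq\{1,2,3\}$ and $t\geq0$, define
\begin{align}
M(J)&:=\max\bigl(\{p\}\cup\{\nu_j:j\notin J\}\bigr),\label{eq:M}\\
f(t)&:=\min_{J\subseteq\{1,2,3\}}\bigl\{M(J)+|J|\,t\bigr\}-t.\label{eq:f}
\end{align}
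To interpret $f$, think of each component as carrying $t$ bits, with a private signal filling the lowest $p$ levels. The output can be described by $|J|t$ bits for the components in $J$ and $M(J)$ bits for everything else. Of this total, $t$ bits are lost to the interference.

We show that $2f(t)$ is achievable up to the stated gap for any given $t$ (Lemma~\ref{lem:ach}), that $2\sup f+\log 17$ is an upper bound (Lemma~\ref{lem:conv}), and that $2\max f=D$ (Lemma~\ref{lem:opt}). These three lemmas together are Theorem~\ref{thm:main}.

\subsection{Constant-Gap Sum Capacity for Unequal Cells}
Suppose now that the exponents $(n_1,n_2,n_i)$ in \eqref{eq:channel} are replaced, at receiver $k$, by nonnegative numbers $(n_{k1}^k,n_{k2}^k,n_l^k)$ with $n_{k1}^k\ge n_{k2}^k$. The two users of a cell thus still share one coarse cross gain. Let $M_k(J)$ be given by \eqref{eq:M} with these three levels and with $p_k:=(n_{k1}^k-n_k^l)^+$ in place of $p$. Set
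\[
f_k(t_1,t_2):=\min_{J\subseteq\{1,2,3\}}\bigl\{M_k(J)+|J\cap\{1,2\}|\,t_k+|J\cap\{3\}|\,t_l\bigr\}-t_l .
\]

\begin{theorem}\label{thm:asym}
For this channel and every $\delta\in(0,1]$, the conclusions of Theorem~\ref{thm:main} hold with $D$ replaced by
\[
\max_{t_1,t_2\ge0}\bigl(f_1(t_1,t_2)+f_2(t_1,t_2)\bigr).
\]
\end{theorem}

\section{Analysis of the G-IMAC}\label{sec:analysis}
\subsection{Achievable Scheme}
We begin with the estimate which controls the outage set.

\begin{lemma}[averaging]\label{lem:avg}
Let $p,\nu_1,\nu_2,\nu_3$ be any real numbers and let $M$ be as in \eqref{eq:M}. For $j=1,2,3$, let $a_j\ge2^{\nu_j}$ be a constant and $Q_j$ a positive integer. Let $\gamma_j$ be uniform on $(1,2]$, and let $d_j$ take values in $Q_j^{-1}\mathbb Z$, each with probability at most $1/Q_j$. Assume that these six random variables are independent. Then every probability density $\varphi$ with $\varphi\le2^{-p}$ satisfies
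\[
\E\,\varphi\Bigl(\sum_{j=1}^3a_j\gamma_jd_j\Bigr)\le\sum_{J\subseteq\{1,2,3\}}2^{-M(J)}\prod_{j\in J}\frac1{Q_j}.
\]
\end{lemma}

\begin{proof}
Given $d_j=q/Q_j$ with $q\ge1$, the product $\gamma_jd_j$ is uniform on $(q/Q_j,2q/Q_j]$. The density of $\gamma_jd_j$ at a point $x>0$ is therefore
\begin{equation}\label{eq:dyadic}
\sum_{q:\ q<Q_jx\le2q}\Pr\Bigl(d_j=\frac q{Q_j}\Bigr)\frac{Q_j}{q}
\ \le\sum_{q:\ q<Q_jx\le2q}\frac1q\ \le\ 1 .
\end{equation}
Indeed, if $q_0$ is the smallest index in the sum, then all indices lie in $[q_0,2q_0)$, so there are at most $q_0$ terms, each at most $1/q_0$. The same bound holds for $x<0$. Hence the law of $X_j:=a_j\gamma_jd_j$ consists of an atom at zero of mass at most $1/Q_j$ and a part with density at most $2^{-\nu_j}$.

Split the expectation according to the set $J=\{j:X_j=0\}$. By independence, a given $J$ contributes $A_J\prod_{j\in J}\Pr(X_j=0)$, where
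\[
A_J:=\E\Bigl[\varphi\Bigl(\sum_{j\notin J}X_j\Bigr)\prod_{j\notin J}1\{X_j\ne0\}\Bigr].
\]
We have $A_J\le2^{-p}$ because $\varphi\le 2^{-p}$. For any $j\notin J$, integrating over $X_j$ first gives $A_J\le2^{-\nu_j}\int\varphi=2^{-\nu_j}$. Thus $A_J\le2^{-M(J)}$.
\end{proof}

\begin{lemma}[achievability]\label{lem:ach}
For every $t\ge0$ and $\delta\in(0,1]$ there is a set $B$ with $\mu(B)\le\delta$ outside of which
\[
C_{\text{G-IMAC}}\ge2f(t)-2\log(176/\delta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: inputs and coding.}
Let $Q:=\lceil2^t\rceil$. Let the four symbols $u_{kr}$ be uniform on the $Q$-point constellation with spacing $1/Q$ and mean zero, and let $v_1,v_2\sim\mathcal N(0,\frac12)$, all independent. The inputs are
\begin{equation}\label{eq:inputs}
x_{k1}:=h_{k2}^l\,u_{k1}+2^{-n_i}v_k,\qquad x_{k2}:=h_{k1}^l\,u_{k2}.
\end{equation}
Since $\E u_{kr}^2\le\frac1{12}$, each input has power at most $\frac4{12}+\frac12<1$.

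We use the coding theorem for a memoryless multiple access channel with independent inputs $x_1,x_2$ and output $y$: independent i.i.d.\ random codebooks have vanishing average error probability at sum rates arbitrarily close to $I(x_1,x_2;y)$ \cite[Ch.~4]{EGK}. Draw all four codebooks independently according to \eqref{eq:inputs}, and let each receiver ignore the codebooks of the other cell. Averaged over those codebooks, the interference is i.i.d., so the theorem applies in each cell. Finally, replace every codeword which violates the power constraint by zero. By the law of large numbers, this changes a transmitted word with vanishing probability. Hence
\begin{equation}\label{eq:tin}
C_{\text{G-IMAC}}\ge I_1+I_2,\qquad I_k:=I(x_{k1},x_{k2};y^k).
\end{equation}

\emph{Step 2: the rate for fixed gains.}
Substituting \eqref{eq:inputs} into \eqref{eq:channel} gives
\[
y^k=a_1\gamma_1u_{k1}+a_2\gamma_2u_{k2}+a_3\gamma_3(u_{l1}+u_{l2})+w,
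\]
where
\begin{align*}
(a_1,a_2,a_3)&:=(2^{n_1}h_{k1}^k,\ 2^{n_2}h_{k2}^k,\ 2^{n_i}h_{l1}^k),\\
(\gamma_1,\gamma_2,\gamma_3)&:=(h_{k2}^l,\ h_{k1}^l,\ h_{l2}^k),\\
w&:=2^{n_1-n_i}h_{k1}^kv_k+h_{l1}^kv_l+z^k .
\end{align*}
Once $x_{k1}$ and $x_{k2}$ are known, the unknown part of $y^k$ is the sum of $a_3\gamma_3(u_{l1}+u_{l2})$ and $h_{l1}^kv_l+z^k$. The first term takes $2Q-1\le3\cdot2^t$ values. The second is an independent Gaussian of variance at most $3$. Therefore
\[
\ent(y^k|x_{k1},x_{k2})\le\log(3\cdot2^t)+\tfrac12\log(6\pi e)\le t+\log22 .
\]
Let $\rho_k$ be the density of $y^k$. Jensen's inequality gives $\ent(y^k)=-\E\log\rho_k(y^k)\ge-\log\int\rho_k^2$. Consequently,
\begin{equation}\label{eq:rate}
I_k\ge f(t)-\log(22L_k),\qquad L_k:=2^{f(t)+t}\int\rho_k^2 .
\end{equation}

\emph{Step 3: averaging over the gains.}
The density $\rho_k$ is a finite mixture of translates of the Gaussian density of $w$. The product of the translates by $s$ and $s'$ has integral $\varphi(s-s')$, where $\varphi$ is the $\mathcal N(0,2\operatorname{Var}w)$ density. With independent copies $u'_{kr}$ of the symbols, it follows that
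\begin{equation}\label{eq:L2}
\int\rho_k^2=\E\,\varphi\Bigl(\sum_{j=1}^3a_j\gamma_jd_j\Bigr),
\end{equation}
where the expectation is over
\[
d_1:=u_{k1}-u_{k1}',\qquad d_2:=u_{k2}-u_{k2}',\qquad d_3:=u_{l1}+u_{l2}-u_{l1}'-u_{l2}' .
\]
These variables are independent and lie in $Q^{-1}\mathbb Z$. Each has an independent summand which is uniform on $Q$ points, so no value has probability above $1/Q$. Moreover, $2\operatorname{Var}w\ge4^{n_1-n_i}+1\ge4^p$, so $\varphi\le2^{-p}$.

Now let $h$ be uniform on the unit-volume cube $(1,2]^{2\times4}$. The $\gamma_j$ are three distinct coordinates of $h$, and neither the $a_j$ nor $\varphi$ depend on them. We fix the other five coordinates and apply Lemma~\ref{lem:avg} with $Q_j=Q\geq 2^t$. Integrating over those five coordinates and using \eqref{eq:f}, we get
\[
\int L_k\,d\mu\le2^{f(t)+t}\sum_{J\subseteq\{1,2,3\}}2^{-M(J)-|J|t}\le8 .
\]
By \eqref{eq:L2}, $L_k$ is continuous in $h$. Markov's inequality shows that $B:=\{h:L_1+L_2>16/\delta\}$ has measure at most $\delta$. Outside of $B$ we have $L_1L_2\le\frac14(L_1+L_2)^2\le(8/\delta)^2$, and the claim follows from \eqref{eq:tin} and \eqref{eq:rate}.
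\end{proof}

\subsection{Upper Bound}
In the converse, the role of $t$ is taken by the information which a cell leaks to the other receiver.

\begin{lemma}[converse]\label{lem:conv}
For all $h\in(1,2]^{2\times4}$ we have $C_{\text{G-IMAC}}\le2\sup_{t\ge0}f(t)+\log17$.
\end{lemma}

\begin{proof}
Consider a sequence of codes with vanishing error probability. At block length $N$, let $\mathbf x_k:=(\mathbf x_{k1},\mathbf x_{k2})$ be the codewords of cell $k$, let $\mathbf x:=(\mathbf x_1,\mathbf x_2)$, and put
\[
t_k:=\tfrac1N I(\mathbf x_k;\mathbf y^l|\mathbf x_l)\ge0 .
\]
Fix $k$. Fano's inequality and the chain rule give, with $\epsilon_N\to0$,
\begin{equation}\label{eq:fano}
N(R_k-\epsilon_N)\le I(\mathbf x_k;\mathbf y^k)=I(\mathbf x;\mathbf y^k)-Nt_l .
\end{equation}
Write $\mathbf y^k=\sum_{j=1}^3\lambda_j\mathbf b_j+\mathbf z^k$, where
\begin{align*}
\mathbf b_r&:=2^{n_i}h_{kr}^l\mathbf x_{kr}, & \lambda_r&:=2^{n_r-n_i}h_{kr}^k/h_{kr}^l\qquad(r=1,2),\\
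\mathbf b_3&:=2^{n_i}(h_{l1}^k\mathbf x_{l1}+h_{l2}^k\mathbf x_{l2}), & \lambda_3&:=1 .
\end{align*}
The $\mathbf b_j$ are independent, and $0<\lambda_j\le2^{p+1}$. The genie signals are $\mathbf s_j:=\mathbf b_j+\tilde{\mathbf z}_j$, with new independent standard Gaussian vectors $\tilde{\mathbf z}_j$. By the definition of $t_l$, we have $I(\mathbf x;\mathbf s_3)=Nt_l$. Since $\mathbf b_1+\mathbf b_2$ is the interference at receiver $l$ and the users are independent,
\begin{equation}\label{eq:side}
I(\mathbf x;\mathbf s_1)=I(\mathbf x_{k1};\mathbf b_1+\mathbf b_2+\mathbf z^l\,|\,\mathbf x_{k2})
\le I(\mathbf x_k;\mathbf b_1+\mathbf b_2+\mathbf z^l)=Nt_k ,
\end{equation}
and likewise $I(\mathbf x;\mathbf s_2)\le Nt_k$.

Take any $J\subseteq\{1,2,3\}$ and give $\mathbf s_J:=(\mathbf s_j)_{j\in J}$ to receiver $k$. It can then form
\[
\mathbf e:=\mathbf y^k-\sum_{j\in J}\lambda_j\mathbf s_j
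=\sum_{j\notin J}\lambda_j\mathbf b_j-\sum_{j\in J}\lambda_j\tilde{\mathbf z}_j+\mathbf z^k .
\]
The four summands on the right are independent. Averaged over the block, the variance of summand $j$ is at most $4\cdot4^p$ if $j\in J$. If $j\notin J$, it is at most $4\cdot4^{\nu_j}$ for $j=1,2$ and at most $8\cdot4^{\nu_3}$ for $j=3$. So $\mathbf e$ has average variance at most $(4+4+8+1)4^{M(J)}$. As the Gaussian law maximizes entropy for a given variance,
\[
I(\mathbf x;\mathbf y^k|\mathbf s_J)\le\ent(\mathbf e)-\ent(\mathbf z^k)\le N\bigl(M(J)+\tfrac12\log17\bigr).
\]
The genie signals are conditionally independent given $\mathbf x$, so
\[
I(\mathbf x;\mathbf y^k)\le I(\mathbf x;\mathbf s_J,\mathbf y^k)\le\sum_{j\in J}I(\mathbf x;\mathbf s_j)+I(\mathbf x;\mathbf y^k|\mathbf s_J).
\]
Inserting these bounds into \eqref{eq:fano} yields
\begin{equation}\label{eq:cell}
R_k-\epsilon_N\le M(J)+|J\cap\{1,2\}|\,t_k+|J\cap\{3\}|\,t_l-t_l+\tfrac12\log17 .
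\end{equation}
We add \eqref{eq:cell} for $k=1,2$ with the same $J$ and then minimize over $J$. This gives
\[
R_1+R_2-2\epsilon_N\le2f\bigl(\tfrac{t_1+t_2}2\bigr)+\log17\le2\sup_{t\ge0}f(t)+\log17 ,
\]
and we let $N\to\infty$.
\end{proof}

\subsection{Choice of the Constellation Size}

\begin{lemma}\label{lem:opt}
We have $\max_{t\ge0}f(t)=D/2$, and the maximum is attained at $t=m-D/2$.
\end{lemma}

\begin{proof}
The function $f$ is the minimum of the lines $M(J)+(|J|-1)t$. The line for $J=\emptyset$ is $m-t$. For $J\ne\emptyset$ we can write
\begin{equation}\label{eq:lines}
M(J)+(|J|-1)t=|J|\frac{D(J)}2-(|J|-1)(m-t),\qquad D(J):=2\,\frac{M(J)+(|J|-1)m}{|J|}.
\end{equation}
Note that $D_1=m+\max(p,n_i)$, because $m=p+n_i$. The seven values of $D(J)$ are thus
\[
\begin{array}{cccccccc}
\toprule
J&\{1,2\}&\{1,2,3\}&\{3\}&\{1\}&\{1,3\}&\{2\}&\{2,3\}\\
\midrule
M(J)&\max(p,n_i)&p&n_1&\max(n_2,p,n_i)&\max(n_2,p)&m&n_1\\
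D(J)&D_1&D_2&D_3&D_4&D_5&2m&m+n_1\\
\bottomrule
\end{array}
\]
The last two are at least $D_3$, so $\min_{J\ne\emptyset}D(J)=D$.

Since $f(t)\le m-t$, equation \eqref{eq:lines} gives $f(t)\le|J|D(J)/2-(|J|-1)f(t)$. This says $f(t)\le D(J)/2$ for each $J\neq\emptyset$, so $f(t)\le D/2$. Conversely, let $t=m-D/2$, which is nonnegative because $D\le2n_1\le2m$. Then $m-t=D/2$, and each line \eqref{eq:lines} is at least $|J|D/2-(|J|-1)D/2=D/2$.
\end{proof}

Lemma~\ref{lem:ach} at $t=m-D/2$ now gives the lower bound of Theorem~\ref{thm:main}, and Lemma~\ref{lem:conv} gives the upper bound. This completes the proof of the theorem.

\section{Transfer to Unequal Cells}\label{sec:asym}
The estimates above concern one receiver at a time, so only their parameters have to be changed.

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The function $f_1+f_2$ is continuous and at most $M_1(\emptyset)+M_2(\emptyset)-t_1-t_2$. It therefore attains its maximum on $[0,\infty)^2$.

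For the lower bound, take a maximizer $(t_1,t_2)$. In \eqref{eq:inputs}, let cell $k$ use constellations of $\lceil2^{t_k}\rceil$ points and the private signal $2^{-n_k^l}v_k$. At receiver $k$, the $a_j$ now carry the exponents $(n_{k1}^k,n_{k2}^k,n_l^k)$, and
\[
w=2^{n_{k1}^k-n_k^l}h_{k1}^kv_k+h_{l1}^kv_l+z^k .
\]
Thus $\varphi\le2^{-p_k}$ and $\ent(y^k|x_{k1},x_{k2})\le t_l+\log22$. The bound \eqref{eq:rate} becomes $I_k\ge f_k-\log(22L_k)$ with $L_k:=2^{f_k+t_l}\int\rho_k^2$. Lemma~\ref{lem:avg} with $Q_1=Q_2=\lceil2^{t_k}\rceil$ and $Q_3=\lceil2^{t_l}\rceil$ gives $\int L_k\,d\mu\le8$. The set $B:=\{h:L_1+L_2>16/\delta\}$ then works as before.

For the upper bound, use the factor $2^{n_k^l}$ in $\mathbf b_1,\mathbf b_2$ and the factor $2^{n_l^k}$ in $\mathbf b_3$. Then $\lambda_r=2^{n_{kr}^k-n_k^l}h_{kr}^k/h_{kr}^l\le2^{p_k+1}$, and the proof of Lemma~\ref{lem:conv} gives \eqref{eq:cell} with $M_k$ in place of $M$. Minimizing over $J$ in each cell separately yields $R_k-\epsilon_N\le f_k(t_1,t_2)+\frac12\log17$, where $t_1,t_2$ are now the leakages of the code. We add the two bounds, bound $f_1+f_2$ by its maximum, and let $N\to\infty$.
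\end{proof}

\section{On the Difference between the Two Proofs}\label{sec:diff}
The scheme of \cite{FW} asks each receiver to demodulate its own symbols and the aligned interference. All received constellation points must then be well separated. This requirement leads to the decoding conditions, to the bit allocations which meet them in each regime and sub-case, and to Groshev's theorem. In Lemma~\ref{lem:ach}, points may collide, and only the average \eqref{eq:L2} matters. All four users can therefore take the same constellation, even if the weaker user is received at noise level. The coding theorem then divides the rate within each cell.

The gap is constant because the sum in \eqref{eq:dyadic} extends over a single dyadic range. If we used only that $\gamma_j$ has a bounded density, we would obtain a full harmonic sum, as in \cite{DJ}, and lose about $\log\log Q$ bits. Such a loss is harmless for degrees of freedom, but it would not give Theorem~\ref{thm:main}.

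In the converse, the five deterministic bounds of \cite{FW} and their transfer to the Gaussian channel are replaced by \eqref{eq:cell}. The same sets $J$ occur on both sides of the proof. In Lemma~\ref{lem:avg}, $J$ lists the components on which two independent transmissions agree. In Lemma~\ref{lem:conv}, it lists the components which the genie reveals.

\section{Conclusions}
The approximation of Fritschek and Wunder for the symmetric G-IMAC, valid outside an outage set, follows from one averaging estimate and one genie-aided bound. The same two steps handle unequal cells with a common coarse cross gain per cell. We have not reproved the results of \cite{FW} on the deterministic models, which are not needed here, and our random coding argument gives no minimum-distance guarantee. We also leave aside the case in which the two users of a cell have different coarse cross gains.

\end{document}
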